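# Minimax-optimal contextual equilibrium learning with debiased tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual agent evaluation asks for the equilibrium of a preference game at every context, learned from selectively observed comparisons. Ma et al. (2026) bound the exploitability of their orthogonal learner by four times the approximation error, a uniform deviation, and the squared error of a payoff regression. The last term persists even when the equilibrium is one of two known policies. We propose a *debiased tournament*, in which the fitted payoff only proposes opponents and held-out pseudo-outcomes score the matches. Its oracle inequality has leading constant arbitrarily close to one and a sampling term of order $1/n$ for finite classes. The contribution of the payoff regression is capped, however inaccurate that regression is. Under strict complementarity, the payoff error enters only through its product with the policy error. We prove matching lower bounds with and without strict complementarity. They determine the minimax exploitability, up to universal constants, jointly in the sample size, class size, overlap, regularization, misspecification, payoff error and nuisance bias.

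## 1 Introduction

Which agent is preferred often depends on the prompt or the user, and population preferences can be cyclic. Ma et al. [1] therefore evaluate $K$ agents by the equilibrium $\pi^\star(x)$ of a $\kappa$-regularized game with a contextual payoff matrix $A(x)$. They regress debiased pseudo-outcomes on $x$ and minimize the gap function of the fitted game over a policy class $\Pi$. Their main result (Theorem 3 and its proof) is

$$
\operatorname{Expl}(\widehat\pi)\le 4a+4\varepsilon_{\rm gen}+\frac{3\varepsilon^2}{\kappa},
\qquad
\varepsilon^2=O_p\big(K^2\{e_A^2+r_\mu^4+\underline e^{-2}r_\mu^2r_e^2\}\big).
\tag{1}
$$

Here $a$ is the least exploitability in $\Pi$, $\varepsilon_{\rm gen}$ is a uniform deviation, and $\varepsilon$ is the error of the fitted payoff. This error combines the regression error $e_A$, the nuisance rates $r_\mu,r_e$ and the overlap $\underline e$. Their quasi-oracle rate is $n^{-1/2}$ and requires $e_A=O_p(n^{-1/4})$.

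In this paper, we determine how much payoff accuracy is needed. Let $\rho$ be the statistical error of comparing policies, which is of order at most $\log|\Pi|/n+r_\mu^4+r_\mu^2r_e^2$ when the other parameters are fixed. Let $L$ bound the scale of the game. For every $\tau\in(0,1]$, our learner satisfies

$$
\operatorname{Expl}(\widehat\pi)\le(1+\tau)a+\frac{23\rho}{\tau}
+\min\Big\{\frac{3\varepsilon^2}{2\kappa},\ \frac{174L^2}{\kappa^2}(a+\rho)\Big\}.
$$

We make three **contributions**. **(i)** We prove this oracle inequality for the games and feedback models of [1] (Theorem 1). **(ii)** Under strict complementarity, we replace the payoff term by a product of errors (Theorem 2). **(iii)** We show that both results give the minimax rate, and that both nuisance terms in (1) are necessary (Theorem 3).

## 2 Related work

**Equilibria of estimated games:** Besides [1], Zhang, Chen and Jiang [2] obtain a $1/n$ rate in KL-regularized games, given a small class that contains the true payoff. Lee et al. [3] and Nan et al. [4] bound the gap of a plug-in equilibrium by the squared payoff error. All these guarantees need an accurate payoff model. Rates of order $1/n$ are also known for strongly monotone problems on convex domains [5, 6]. They do not cover a nonconvex policy class facing unrestricted opponents.

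**Games between policies:** Dudík et al. [7] estimate a game between policies by importance weighting. Abe and Kaneko [8] minimize a doubly robust estimate of exploitability, which makes their method the closest to ours. Their rate is $n^{-1/2}$, and their opponents are confined to the policy class. Building tests from pairs of candidates is classical in density estimation [9] and also appears in batch reinforcement learning [10].

**Structure-agnostic lower bounds:** We adopt the framework of Balakrishnan, Kennedy and Wasserman [11], in which black-box estimates with stated errors are given. Jin and Syrgkanis [12] use it to prove optimality of doubly robust effect estimation. We borrow from [11–13] the device of hiding a signal behind random signs. The games to which we apply it are, to our knowledge, new.

| Work | Opponents | Payoff requirement | Sampling rate |
|---|---|---|---|
| [8] | within the class | product of nuisance rates | $n^{-1/2}$ |
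| [2] | unrestricted | realizable payoff class | $n^{-1}$ |
| [1] | unrestricted | nuisance rates and small $e_A$ | $n^{-1/2}$ |
| **Ours** | unrestricted | nuisance rates only | $n^{-1}$ |

***Why is the problem difficult?*** Exploitability involves a best response at each context. This response can be as complicated as $A$, even when $\pi^\star$ is simple. We must certify a policy against all opponents while testing it against few.

## 3 Preliminaries

Fix a norm with $\|p\|\le1$ on the simplex $\Delta_K$. We write $\|\cdot\|_\star$ for its dual and, for matrices, $\|A\|_\star=\sup_{\|v\|\le1}\|Av\|_\star$. The regularizer $\Omega$ is $\kappa$-strongly convex in this norm.

**Regularized game:** For a skew-symmetric $A$, the advantage of $q$ against $p$ and the gap of $p$ are

$$
\varphi_A(p,q)=q^\top Ap+\Omega(p)-\Omega(q),\qquad G_A(p)=\max_{q\in\Delta_K}\varphi_A(p,q).
$$

Note that $\varphi_A(p,q)=-\varphi_A(q,p)$. For a set $F$ of agents, let $T_F(y)$ maximize $q^\top y-\Omega(q)$ over distributions supported on $F$. We omit $F$ when it contains all agents, so the best response to $p$ is $T(Ap)$. The equilibrium $\pi_A$ is the unique zero of $G_A$, or equivalently the unique solution of $p=T(Ap)$ [1, Appendix C].

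With $g=A\pi_A-\nabla\Omega(\pi_A)$, the *slack* of agent $j$ is $\lambda_j=\max_kg_k-g_j$. It vanishes on the support of $\pi_A$. We express rates through

$$
\psi(t)=\min\{t^2/(2\kappa),\,2t\}.
$$

## 4 Contextual equilibria from selective feedback

**Setting:** We use the model of [1]. An observation contains a context $X$ and indicators $S^m$ of the menus $m$ that were shown. For each shown menu, it contains antisymmetric verdicts $Z^m_{jk}\in\{-1,0,1\}$ for $j,k\in m$. The nuisances are

$$
e^m(x)=P(S^m=1\mid X=x),\qquad \mu^m_{jk}(x)=\mathbb E[Z^m_{jk}\mid X=x,S^m=1].
$$

The payoff is the skew-symmetric matrix with entries $A_{jk}(x)=f_{jk}(\mu_{jk}(x))$. Here $\mu_{jk}=(\mu^m_{jk})_{m\ni j,k}$, and $f_{jk}=f_{kj}$ is a known odd aggregator with values in $[-1,1]$.

**Target:** For policies $\pi,q$, put

$$
\Phi(\pi,q)=\mathbb E\,\varphi_{A(X)}(\pi(X),q(X)),\qquad
\operatorname{Expl}(\pi)=\mathbb E\,G_{A(X)}(\pi(X)).
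$$

Let $\pi^\star(x)=\pi_{A(x)}$ and $a=\inf_{\pi\in\Pi}\operatorname{Expl}(\pi)$. We write $\|\pi\|_P^2=\mathbb E\|\pi(X)\|^2$. Let $L\ge\kappa$ bound both $\|A(x)\|_\star$ and $\|\nabla\Omega(p)\|_\star$.

**Nuisances:** An independent sample provides fits $\widehat\mu,\widehat e$ and a skew-symmetric *pilot payoff* $B(x)$. We condition on that sample. The pilot can be the debiased regression of [1], or simply zero. On $n$ further observations, we form the pseudo-outcome of [1]:

$$
\Gamma_{jk}=f_{jk}(\widehat\mu_{jk})+\sum_{m\ni j,k}\partial_mf_{jk}(\widehat\mu_{jk})\frac{S^m}{\widehat e^m}(Z^m_{jk}-\widehat\mu^m_{jk})\quad(j<k),
\qquad \Gamma=-\Gamma^\top.
$$

The pilot errors and the bias are

$$
\varepsilon^2=\mathbb E\|B-A\|_\star^2,\qquad
\varepsilon_\infty=\operatorname{ess\,sup}\|B-A\|_\star,\qquad
b^2=\mathbb E\big\|\mathbb E[\Gamma\mid X]-A\big\|_\star^2 .
$$

Write $\Delta\mu=\widehat\mu-\mu$ and $\Delta e=\widehat e-e$. Direct calculation, as in [1], gives

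$$
\mathbb E[\Gamma_{jk}\mid X]-A_{jk}
=f_{jk}(\widehat\mu)-f_{jk}(\mu)-\nabla f_{jk}(\widehat\mu)^\top\Delta\mu
+\sum_m\partial_mf_{jk}(\widehat\mu)\frac{\Delta e^m\Delta\mu^m}{\widehat e^m}.
\tag{2}
$$

The rate conditions of [1] are $\|(\Delta\mu^m_{jk})^2\|_{L_2}\lesssim r_\mu^2$ and $\|\Delta e^m\Delta\mu^m_{jk}\|_{L_2}\lesssim r_\mu r_e$. They hold if the $L_4$ errors are $r_\mu$ and $r_e$. When $\nabla f_{jk}$ is $L_f$-Lipschitz, they imply

$$
b\lesssim L_fr_\mu^2+r_\mu r_e/\underline e. \tag{3}
$$

## 5 Debiased tournament learning

**Overview:** Stage ① assigns a set of opponents to each candidate policy. Stage ② selects the candidate whose worst estimated defeat is smallest. The assumptions are listed in Appendix B.1.

### 5.1 Why minimizing the fitted gap is not enough

Take $K=2$, $\Omega=\frac\kappa2\|\cdot\|_2^2$, $A=0$ and $B_{12}=\varepsilon\le\kappa$. Let $\Pi=\{\pi^\star,\pi_B\}$. The gap loss of the fitted game selects $\pi_B=(\frac12+\frac{\varepsilon}{2\kappa},\frac12-\frac{\varepsilon}{2\kappa})$, whose exploitability is $\varepsilon^2/(4\kappa)$. Thus the payoff term in (1) is a real cost of that learner. Yet the single average $\Phi(\pi_B,\pi^\star)$ separates the two candidates.

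**Key idea.** The quantity $\Phi(\pi,q)$ is affine in $A$, so we can estimate it from $\Gamma$ without regression. It never exceeds $\operatorname{Expl}(\pi)$. An opponent proposed by a poor pilot therefore cannot make a good candidate look bad.

### 5.2 Stage ①: Opponents

Fix $\gamma\in(0,1/K]$. For $p,r\in\Delta_K$, let $F_r=\{j:r_j\ge\gamma/2\}$ and $\widehat g=Br-\nabla\Omega(r)$. Define the *anchored score*

$$
y_j(p,r)=(Bp)_j+\mathbf 1\{j\in F_r\}\Big(\max_{k\in F_r}\widehat g_k-\widehat g_j\Big).
\tag{4}
$$

If $r$ were the equilibrium, the agents in $F_r$ would be tied. The correction in (4) removes the pilot's violation of these ties.

**Definition 1 (Opponents).** The set $\mathcal O(\pi)$ consists of the following policies, defined context by context:

- **(O1)** the pilot response $T(B\pi)$;
- **(O2)** every rival $r\in\Pi$;
- **(O3)** the anchored responses $T(y(\pi,r))$ and $T_{F_r}(y(\pi,r))$ for every $r\in\Pi$.

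### 5.3 Stage ②: Tournament

**Definition 2 (Debiased tournament).** Let

$$
\widehat\Phi(\pi,q)=\frac1n\sum_{i=1}^n\varphi_{\Gamma_i}(\pi(X_i),q(X_i)),
\qquad
\widehat\pi\in\operatorname*{arg\,min}_{\pi\in\Pi}\ \sup_{q\in\mathcal O(\pi)}\widehat\Phi(\pi,q).
$$

The output belongs to $\Pi$, so no game is solved at inference time. Let $\mathcal E(s,u)$ be the event that

$$
|\widehat\Phi(\pi,q)-\Phi(\pi,q)|\le s\|\pi-q\|_P+u
\qquad\text{for all }\pi\in\Pi,\ q\in\mathcal O(\pi).
$$

For any class, this holds with $s=b$ and $u$ equal to the uniform deviation of $\widehat\Phi$ from its mean. For finite classes, we have a sharper statement.

**Proposition 1 (Deviations).** Let $|\Pi|\le M$. Suppose that $W=\|\Gamma\|_\star+L$ satisfies $W\le U$ and $\mathbb E[W^2\mid X]\le V$. For each $\ell>0$, the event $\mathcal E(s,u)$ has probability at least $1-8M^2e^{-\ell}$ for

$$
s=b+\sqrt{2V\ell/n},\qquad u=3U\ell/n.
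$$

*Proof.* See Appendix B.2. ∎

Since $W\lesssim1+\sum_mS^m/\widehat e^m$, we can take $U\lesssim1/\underline e$ and $V=U^2$. If $e^m\le2\widehat e^m$, we can take $V\lesssim1/\underline e$.

### 5.4 Theoretical guarantees

Define the statistical error and the *policy error* by

$$
\rho=\psi(s)+u,\qquad \zeta=\sqrt{(a+\rho)/\kappa}.
$$

The proof below shows that $\|\widehat\pi-\pi^\star\|_P\lesssim\zeta$.

**Theorem 1 (Oracle inequality with capped payoff error).** Let Assumptions 1–3 hold. On $\mathcal E(s,u)$, for every $\tau\in(0,1]$,

$$
\operatorname{Expl}(\widehat\pi)\le(1+\tau)a+\frac{23\rho}{\tau}+\min\big\{3\psi(\varepsilon),\ 348\,\psi(L\zeta)\big\}.
$$

The conclusion also holds if (O3) is omitted.

**Corollary 1 (Fast rate for every pilot).** Let $\pi^\star\in\Pi$ and $|\Pi|\le M$, where $M\ge2$. Fix the game, menus and overlap, and suppose that (3) holds in probability. Then, for any pilot, including $B=0$,

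$$
\operatorname{Expl}(\widehat\pi)=O_p\big(n^{-1}\log M+r_\mu^4+r_\mu^2r_e^2\big).
$$

*Proof.* See Appendix B.3 for both results. ∎

The corollary needs no condition on $e_A$, and it gives the rate $1/n$ when $r_\mu,r_e\lesssim n^{-1/4}$. The gap is $2L$-Lipschitz, so passing to a uniform $1/n$-net increases $a$ by at most $2L/n$. Hence the corollary also covers bounded Lipschitz classes with $d$ parameters, with $\log M\asymp d\log n$.

More is possible when winners and losers are separated. Assumption 4 requires a well-conditioned regularizer, and that each agent has equilibrium mass at least $\gamma$ or slack at least $\gamma L$.

**Theorem 2 (Product bound under strict complementarity).** Let Assumptions 1–4 hold. On $\mathcal E(s,u)$,

$$
\operatorname{Expl}(\widehat\pi)\le C(a+\rho)+C\min\big\{\varepsilon\zeta,\ \varepsilon_\infty^2\zeta^2/\kappa\big\},
$$

where $C$ depends only on the norm, on $\gamma$, and on the condition number $\beta$ of $\Omega$.

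*Proof.* See Appendix B.4. ∎

In particular, $\varepsilon_\infty\le\kappa$ gives $\operatorname{Expl}(\widehat\pi)\lesssim a+\rho$. A pilot of fixed accuracy then removes the factor $L^2/\kappa^2$ at every sample size.

**Minimax risk.** Take $K=6$, the Euclidean norm, $\Omega=\frac\kappa2\|\cdot\|_2^2$, $L=6$, and $X$ uniform on $[0,1]$. The menus are $\{j,k\}$ and $\{j,k,6\}$ for $j<k\le5$, and the aggregators are means.

An *instance* consists of a law, a class with $|\Pi|\le M$, and functions $B,\widehat\mu,\widehat e$. It must satisfy Assumptions 1–3, $|\widehat\mu|\le1$ and $e^m\le2\widehat e^m$. Its approximation error, pilot error and bias must be at most $a$, $\varepsilon$ and $b$.

A learner receives these numerical bounds, $(\Pi,B,\widehat\mu,\widehat e)$ and $n$ observations. It may randomize and may return a policy outside $\Pi$. Let $\mathfrak M$ be the minimax expected exploitability. Let $\mathfrak M_{\rm sc}$ be the same quantity over instances that also satisfy Assumption 4 with $\gamma=1/20$.

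**Theorem 3 (Minimax rates).** Let $n\ge1$, $M\ge2$, $a,b\ge0$, $0<\kappa\le1/10$, $0<\underline e\le1/60$ and $0<\varepsilon\le1$. Put

$$
z=\sqrt{\frac a\kappa}+\frac1\kappa\sqrt{\frac{\log M}{n\underline e}}+\frac b\kappa .
$$

The following hold up to universal constants.

**(a)** $\mathfrak M\asymp\min\{\psi(\varepsilon),\psi(z)\}$.

**(b)** $\mathfrak M_{\rm sc}\asymp\min\{\psi(\varepsilon),\psi(z),\varepsilon z\}$.

**(c)** Let $\chi\in[0,1]$ and $\phi(v)=(1-\chi)v+\chi v^3$. For $j<k\le5$, use the aggregator $f_{jk}=\frac12\{\mu_{jk}^{\{j,k\}}+\phi(\mu_{jk}^{\{j,k,6\}})\}$. Replace the bias constraint by $\|\Delta\mu^m_{jk}\|_{L_4}\le r_\mu$ and $\|\Delta e^m\|_{L_4}\le r_e$, where $\varepsilon\le r_\mu\le1$ and $r_e\le\underline e$. Then (a) holds with $b=\chi r_\mu^2+r_\mu r_e/\underline e$.

If $\varepsilon\le b+\sqrt{\log M/(n\underline e)}$, the pilot equilibrium $\pi_B$ attains these rates. Otherwise, the tournament on $\Pi\cup\{\pi_B\}$ attains them.

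*Proof.* See Appendices B.5 and B.6. ∎

Thus, with an uninformative pilot, the large-sample rate $\log M/(\kappa^3n\underline e)$ cannot be improved. Neither can the factor $\kappa^{-2}$ on a small approximation error. Comparing (a) with (b) shows that the product bound fails without strict complementarity.

**Conclusion.** Using the fitted payoff to propose opponents caps the cost of payoff regression and yields the minimax rate. Our analysis uses a sample split and an exact minimizer, which takes $O(M^2)$ matches for a finite class. The lower bounds concern a fixed number of agents and the quadratic regularizer. We make no optimality claim about the dependence on $K$.

## Appendix A. Properties of the regularized game

The function $\psi$ is increasing. It satisfies $\psi(ct)\le c^2\psi(t)$ for $c\ge1$, and therefore $\psi(t+t')\le4\psi(t)+4\psi(t')$. For $Y\ge0$, we also have $\mathbb E\psi(Y)\le\psi(\|Y\|_{L_2})$. Finally,

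$$
sd\le\frac{\kappa t}4d^2+\frac2t\psi(s)\qquad(s\ge0,\ 0\le d\le2,\ 0<t\le1), \tag{5}
$$

because $sd-\kappa td^2/4$ is at most both $s^2/(\kappa t)$ and $2s$.

Parts (a) and (d) of the next lemma are essentially in [1]. A passage from policy distance to gap, similar to (c), is used in [2].

**Lemma 1.** Let $A$ be skew-symmetric and let $p,q,r\in\Delta_K$.

(a) For $0<t\le1$, we have $\varphi_A(p,q)+\frac{\kappa t}4\|p-q\|^2\le(1+t)G_A(p)$.

(b) Suppose that $T(Ap)$ is supported on $F$, and that $v$ equals $Ap-y$ on $F$ up to an additive constant. Then $G_A(p)-\varphi_A(p,T_F(y))\le\psi(\|v\|_\star)$.

(c) $G_A(p)-\varphi_A(p,r)\le2G_A(r)+2\psi(\|A\|_\star\|p-r\|)$.

(d) $\|r-\pi_A\|^2\le8G_A(r)/\kappa$.

*Proof.* (a) The function $\varphi_A(p,\cdot)$ is $\kappa$-strongly concave and vanishes at $p$. Evaluating it at $(1-\alpha)p+\alpha q$ gives

$$
G_A(p)\ge\alpha\varphi_A(p,q)+\tfrac\kappa2\alpha(1-\alpha)\|p-q\|^2.
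$$

Take $\alpha=1/(1+t)$ and use $1-\alpha\ge t/2$.

(b) Put $q=T(Ap)$ and $q'=T_F(y)$. Optimality of $q'$ and strong convexity give

$$
(q-q')^\top y-\Omega(q)+\Omega(q')\le-\tfrac\kappa2\|q-q'\|^2.
$$

The quantity in (b) is therefore at most $(q-q')^\top v-\frac\kappa2\|q-q'\|^2\le\psi(\|v\|_\star)$.

(c) Skew-symmetry gives the identity

$$
\varphi_A(p,q)=\varphi_A(p,r)+\varphi_A(r,q)+(q-r)^\top A(p-r).
$$

Apply (a) to the middle term and (5) to the last, both with $t=1$. Then maximize over $q$.

(d) Apply (a) to $(r,\pi_A)$ with $t=1$, and use $\varphi_A(r,\pi_A)=-\varphi_A(\pi_A,r)\ge0$. ∎

Taking $p=\pi_B$ and $y=B\pi_B$ in (b) recovers the plug-in bound (cf. [3, 4]):

$$
G_A(\pi_B)\le\psi(\|A-B\|_\star). \tag{6}
$$

## Appendix B. Proofs

**Notation and conventions.** We write $\mathbf e_j$ for the coordinate vectors. For infinite classes, we assume measurability and existence of the minimizer in Definition 2. In B.3 and B.4, we fix a comparator $r\in\Pi$ and write $a=\operatorname{Expl}(r)$. The resulting bounds are continuous in $a$, so we can then pass to the infimum.

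### B.1 Assumptions

**Assumption 1 (Identifiability).** Every pair lies in a menu, $S^m$ is independent of $Z^m_{jk}$ given $X$, and $e^m\ge\underline e>0$.

**Assumption 2 (Fits and sampling).** The $n$ observations are i.i.d. and independent of $(B,\widehat\mu,\widehat e)$. We have $\widehat e^m\ge\underline e$. The fits $\widehat\mu$ take values in a fixed bounded interval containing $[-1,1]$. On the corresponding cube, $\nabla f_{jk}$ is $L_f$-Lipschitz.

**Assumption 3 (Regularizer).** The function $\Omega$ is $C^1$ near $\Delta_K$ and $\kappa$-strongly convex on $\Delta_K$.

These are the conditions of [1], with a sample split in place of cross-fitting. Only Theorems 2 and 3(b) use the next one.

**Assumption 4 (Strict complementarity).** For some $\beta\ge1$, we have $\|\nabla\Omega(p)-\nabla\Omega(q)\|_\star\le\beta\kappa\|p-q\|$ on $\Delta_K$. For almost every $x$ and every $j$, either $\pi_j^\star(x)\ge\gamma$ or $\lambda_j(x)\ge\gamma L$.

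### B.2 Proof of Proposition 1

Fix a pair $(\pi,q)$ and put $Y=\varphi_\Gamma(\pi(X),q(X))$. Skew-symmetry gives $q^\top\Gamma\pi=(q-\pi)^\top\Gamma\pi$, so $|Y|\le W\|q(X)-\pi(X)\|$. Hence $|Y-\mathbb EY|\le4U$ and $\mathbb EY^2\le V\|q-\pi\|_P^2$.

The same identity for $\mathbb E[\Gamma\mid X]-A$, with Cauchy–Schwarz, gives $|\mathbb EY-\Phi(\pi,q)|\le b\|q-\pi\|_P$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,

$$
|\widehat\Phi(\pi,q)-\mathbb EY|\le\sqrt{2V\ell/n}\,\|q-\pi\|_P+\frac{8U\ell}{3n}.
$$

A union bound over at most $M(3M+1)\le4M^2$ pairs completes the proof. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

**The winner does well against its opponents.** Let $0<t\le1$. For $q\in\mathcal O(r)$, the event $\mathcal E(s,u)$, inequality (5) and Lemma 1(a) give

$$
\widehat\Phi(r,q)\le\Phi(r,q)+s\|r-q\|_P+u\le(1+t)a+2\rho/t.
$$

By the definition of $\widehat\pi$, every $q\in\mathcal O(\widehat\pi)$ therefore satisfies

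$$
\Phi(\widehat\pi,q)\le(1+t)a+3\rho/t+s\|\widehat\pi-q\|_P. \tag{7}
$$

**One good opponent suffices.** Define the *deficit* $D(q)=\operatorname{Expl}(\widehat\pi)-\Phi(\widehat\pi,q)\ge0$. Lemma 1(a) gives

$$
\tfrac{\kappa t}4\|\widehat\pi-q\|_P^2\le t\operatorname{Expl}(\widehat\pi)+D(q).
$$

Combining this with (5) and (7), we obtain

$$
(1-t)\operatorname{Expl}(\widehat\pi)\le(1+t)a+5\rho/t+2D(q).
$$

The choice $t=\tau/3$ yields

$$
\operatorname{Expl}(\widehat\pi)\le(1+\tau)a+23\rho/\tau+3D(q)
\qquad\text{for all }q\in\mathcal O(\widehat\pi). \tag{8}
$$

**The pilot response.** Lemma 1(b) gives $D(T(B\widehat\pi))\le\mathbb E\psi(\|A-B\|_\star)\le\psi(\varepsilon)$.

**The rival.** Put $d=\|\widehat\pi-r\|_P$. We apply Lemma 1(a) to $(r,\widehat\pi)$, then (7) with $t=1$, and then (5) with $t=1/2$:

$$
\tfrac\kappa4d^2\le2a+\Phi(\widehat\pi,r)\le4a+3\rho+sd\le4a+7\rho+\tfrac\kappa8d^2.
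$$

Consequently,

$$
\|\widehat\pi-r\|_P^2\le56\zeta^2. \tag{9}
$$

Lemma 1(c) now gives $D(r)\le2a+112\psi(L\zeta)$. Since $|\varphi_A|\le3L$, we have $a\le3L$. Together with $a\le\kappa\zeta^2$ and $\kappa\le L$, this gives $a\le L^2\zeta^2/\kappa$ and $a\le\sqrt3L\zeta$. Thus $a\le2\psi(L\zeta)$ and $D(r)\le116\psi(L\zeta)$. Substituting the two deficits into (8) proves Theorem 1.

For Corollary 1, set $a=0$ and use $\psi(L\zeta)\le L^2\rho/(2\kappa^2)$. Then apply Proposition 1 and (3). ∎

### B.4 Proof of Theorem 2

Choose $c_K\ge1$ with $\|v\|_1\le c_K\|v\|$ for all $v$. Then $\|v\|_\infty\le\|v\|_\star\le c_K\|v\|_\infty$. Put $c_0=\gamma/(6\beta c_K)$. Constants $C$ in this subsection depend only on $c_K,\beta,\gamma$.

Fix a context and suppress it. Write $p=\widehat\pi$, $y=y(p,r)$ and $F^\star=\operatorname{supp}\pi^\star$, and set

$$
\epsilon=\|B-A\|_\star,\qquad d=\|p-\pi^\star\|+\|r-\pi^\star\|,
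$$

$$
g=Ar-\nabla\Omega(r),\qquad o=\max_{j,k\in F_r}(g_j-g_k).
$$

**The comparator is nearly tied on $F_r$.** Let $(j,k)$ attain $o$. For $0\le\alpha\le\gamma/2$, the point $r+\alpha(\mathbf e_j-\mathbf e_k)$ is feasible. Smoothness of $\Omega$ gives $G_A(r)\ge\alpha o-2\beta\kappa\alpha^2$. Taking $\alpha=\min\{\gamma/2,o/(4\beta\kappa)\}$ yields

$$
\psi(o)\le CG_A(r). \tag{10}
$$

**Nearby scores introduce no new winners.** We claim that

$$
\|v-A\pi^\star\|_\infty\le c_0L\quad\Longrightarrow\quad\operatorname{supp}T(v)\subseteq F^\star. \tag{11}
$$

By strong convexity, $T$ is $1/\kappa$-Lipschitz from $\|\cdot\|_\star$ to $\|\cdot\|$. Hence $v-\nabla\Omega(T(v))$ differs from $A\pi^\star-\nabla\Omega(\pi^\star)$ by at most $(1+\beta c_K)c_0L\le\gamma L/3$ in each coordinate. By Assumption 4, its largest coordinates lie in $F^\star$. First-order optimality places the support of $T(v)$ among those coordinates, which proves (11).

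**The restricted response.** Suppose that $d\le c_0$. Then $\|r-\pi^\star\|_\infty<\gamma/2$, so $F_r=F^\star$. By (11), $T(Ap)$ is supported on this set. By (4), the vector $Ap-y$ equals $(A-B)(p-r)+g$ on $F_r$, up to a constant. We can therefore apply Lemma 1(b) with a vector $v$ that satisfies $\|v\|_\infty\le\epsilon d+o$. With (10), this gives

$$
G_A(p)-\varphi_A(p,T_{F_r}(y))\le C\{G_A(r)+\psi(\epsilon d)\}\qquad(d\le c_0). \tag{12}
$$

If $d>c_0$, the left side is at most $6L\le CLd^2$. Averaging over contexts,

$$
D(T_{F_r}(y))\le C\{a+\mathbb E\psi(\epsilon d)+L\,\mathbb Ed^2\}. \tag{13}
$$

**The unrestricted response.** The correction in (4) is at most $o+2\epsilon$, so $\|y-Ap\|_\infty\le o+3\epsilon$. Lemma 1(b) bounds the pointwise deficit of $T(y)$ by $C\{\psi(o)+\psi(\epsilon)\}$. We distinguish four cases.

1. If $\epsilon\le o$, then $\psi(\epsilon)\le CG_A(r)$ by (10).
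2. If $d>c_0/2$, then $\psi(\epsilon)\le C\psi(\epsilon d)$.
3. If $\epsilon>c_0L/8$, then $\psi(\epsilon)\le2\epsilon\le C\epsilon^2/L$.
4. Otherwise, $\|y-A\pi^\star\|_\infty\le4\epsilon+Ld\le c_0L$. By (11), $T(y)=T_{F_r}(y)$, and (12) applies.

Thus

$$
D(T(y))\le C\big\{a+\mathbb E\psi(\epsilon d)+L^{-1}\mathbb E[\epsilon^2\mathbf 1\{\epsilon>c_0L/8\}]\big\}. \tag{14}
$$

**Combining the responses.** By (9) and Lemma 1(d), $\mathbb Ed^2\le C\zeta^2$. The two branches of $\psi$ and Cauchy–Schwarz give

$$
\mathbb E\psi(\epsilon d)\le C\min\{\varepsilon\zeta,\ \varepsilon_\infty^2\zeta^2/\kappa\}.
$$

The smaller of the last terms in (13) and (14) is at most $C\min\{L\zeta^2,\varepsilon^2/L\}\le C\varepsilon\zeta$. Inequality (8) now proves the bound with $\varepsilon\zeta$.

If $\varepsilon_\infty\le c_0L/8$, the last term of (14) vanishes, which proves the other bound. If $\varepsilon_\infty>c_0L/8$, that bound follows from Theorem 1, because $\psi(L\zeta)\le C\varepsilon_\infty^2\zeta^2/\kappa$. ∎

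### B.5 Proof of Theorem 3: upper bounds

From now on, all constants are universal. In part (c), the bias is at most $Cb$ by (3). Put $s_0=b+\sqrt{\log M/(n\underline e)}$.

If $\varepsilon\le s_0$, then $z\ge\varepsilon/\kappa$ and both claimed rates equal $\psi(\varepsilon)$. By (6), $\pi_B$ attains them.

Let $s_0<\varepsilon$, and put $R=\min\{\kappa z^2,\psi(\varepsilon)\}$. By (6), the class $\Pi\cup\{\pi_B\}$ has approximation error at most $R$. We also have $s_0^2\le\psi(s_0)\le R$. Apply Proposition 1 with $U,V\le C/\underline e$ and $\ell=(1+\iota)\log(8(M+1)^2)$. For each $\iota>0$, with probability at least $1-e^{-\iota}$, the enlarged class satisfies

$$
\kappa\zeta^2\le C(1+\iota)R,\qquad\text{and so}\qquad\zeta\le C\sqrt{1+\iota}\,z.
$$

Next, $R\le\psi(z)$. Indeed, $\kappa z^2\le\psi(z)$ for $z\le1$, and $\psi(\varepsilon)\le\psi(z)$ for $z>1$. Moreover, $R\le\{\kappa z^2\psi(\varepsilon)\}^{1/2}\le\varepsilon z$. Theorems 1 and 2 thus bound the exploitability by $C(1+\iota)$ times the respective rates. The learner does not depend on $\iota$, so integrating the tail completes the proof. ∎

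### B.6 Proof of Theorem 3: lower bounds

We construct games in which a sign $\theta$ moves the average payoff by only $\kappa\delta$, while a wrong guess of $\theta$ costs $\psi(h\delta)$. We then hide this small change in the feedback.

**Two families of games.** Let $0<h,\delta\le1/20$, $\delta^\circ\in\{0,\delta\}$ and $\theta,\sigma\in\{-1,1\}$. In $\mathbb R^5$, put

$$
\mathbf v=\mathbf e_1-\mathbf e_2,\quad \mathbf u=\mathbf e_4-\mathbf e_5,\quad
J=\mathbf u\mathbf v^\top-\mathbf v\mathbf u^\top,\quad
N=\mathbf v\mathbf 1^\top-\mathbf 1\mathbf v^\top.
$$

The two families use the following parameters.

| Family | $\bar p$ | $H$ | $\lambda$ |
|---|---|---|---|
| I | $(1,1,1,0,0)/3$ | $hJ$ | $2h\delta(1+\sigma)(0,0,0,1-\theta,1+\theta)$ |
| II | $(1,1,1,1,1)/5$ | $\sigma hJ$ | $0$ |

Set $p_\theta=\bar p+\theta\delta\mathbf v$ and $p^\circ=\bar p+\theta\delta^\circ\mathbf v$. On the first five agents, define

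$$
A_{\theta\sigma}=H+y\mathbf 1^\top-\mathbf 1y^\top,\qquad y=\kappa p^\circ-\lambda-Hp_\theta. \tag{15}
$$

Agent 6 always loses, so $A_{j6}=1$ for $j\le5$. Since $Jp_\theta=2\theta\delta\mathbf u$, the entries in (15) have absolute value at most $h+\kappa(1/3+\delta)+12h\delta\le1/8$.

Let $\bar A_\theta$ be the average of $A_{\theta\sigma}$ over $\sigma$. The average of $\lambda+Hp_\theta$ is $2h\delta(\mathbf e_4+\mathbf e_5)$ in Family I and zero in Family II. Therefore

$$
\bar A_\theta=B+\theta tN,\qquad t=\kappa\delta^\circ, \tag{16}
$$

for a matrix $B$ that does not depend on $\theta$. We use $B$ as the pilot. The error $\|A_{\theta\sigma}-B\|_\star$ is at most $C\delta$ in Family I and at most $C(h+\kappa\delta)$ in Family II.

**Their equilibria.** Consider any block $H'+y'\mathbf 1^\top-\mathbf 1y'^\top$ with $H'$ skew-symmetric and $y'=\kappa p-\lambda'-H'p$. Suppose that $p\in\Delta_5$, $\lambda'\ge0$ and $p^\top\lambda'=0$. On the first five agents, we then have $Ap-\kappa p=-\lambda'-\kappa\|p\|^2\mathbf 1$. On agent 6, the value is $-1$. Hence $p$ is the equilibrium, and agent 6 has slack at least $1/2$. This has three consequences.

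- The equilibrium of $\bar A_\theta$ is $p^\circ$, and that of $B$ is $\bar p$. In Family II, take $\lambda'=0$. In Family I, take $\lambda'$ to be the average of $\lambda$ if $\delta^\circ=\delta$, and $2h\delta(\mathbf e_4+\mathbf e_5)$ if $\delta^\circ=0$.
- If $\delta^\circ=\delta$, the equilibrium of $A_{\theta\sigma}$ is $p_\theta$.
- Setting $\delta^\circ=0$ changes that matrix by $-\theta\kappa\delta N$. By (6), the gap of $p_\theta$ is then at most $C\kappa\delta^2$. By Lemma 1(d), the equilibrium lies within $C\delta$ of $p_\theta$.

In Family II with small $\delta$, the first five agents thus have mass at least $1/20$, and agent 6 has mass at most $1/10$. Its slack is at least $9/10-1/8-1/10>\gamma L$. So Family II satisfies Assumption 4.

**Lemma 2 (Cost of a wrong sign).** In either family, if $p\in\Delta_6$ and $\theta(p_1-p_2)\le0$, then

$$
\tfrac12\textstyle\sum_\sigma G_{A_{\theta\sigma}}(p)\ge\psi(h\delta)/20.
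$$

*Proof.* Let $\mathbf w=\mathbf e_j-\mathbf e_3$ with $j\in\{4,5\}$, and let $0\le\alpha\le1/5$. Use the opponent $p^\circ$ when $\sigma=1$, and $p^\circ+\alpha\mathbf w$ when $\sigma=-1$. With $A=A_{\theta,-1}$, the left side is at least

$$
\varphi_{\bar A_\theta}(p,p^\circ)+\tfrac12\big\{\alpha\mathbf w^\top(Ap-\kappa p^\circ)-\kappa\alpha^2\big\}.
$$

By convexity of $\Omega$, the first term is at least the $p$-average of the slacks of $\bar A_\theta$. It is therefore at least $p_6/2$.

Obtain $p'$ from $p$ by moving the mass of agent 6 to agent 3. Then $|\mathbf w^\top A(p-p')|=p_6|A_{j3}|\le p_6$, so the first term absorbs the cost of replacing $p$ by $p'$ in the second. Since $\lambda=0$ when $\sigma=-1$, equation (15) gives

$$
\mathbf w^\top(Ap'-\kappa p^\circ)=\mathbf w^\top H(p'-p_\theta)=\pm h(p_1-p_2-2\theta\delta).
$$

The signs for $j=4$ and $j=5$ are opposite, so one choice makes this at least $2h\delta$. The left side of the lemma is thus at least $\alpha h\delta-\kappa\alpha^2/2$. Take $\alpha=\min\{1/5,h\delta/\kappa\}$. ∎

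**Feedback.** We show at most one menu, independently of the verdicts given the context. There are no ties, and agent 6 is ranked last. Its verdict means are fitted exactly.

Let $\sigma'$ be a further sign. For each $j<k\le5$, choose $w=w_{jk}\in[0,1/8]$ and $\xi=\xi_{jk}\in[-1/2,1/2]$, which may depend on $\theta$. With $\chi=0$ in parts (a) and (b), define the following.

| Menu | $e^m$ | $\mu^m_{jk}$ | $\widehat e^m$ | $\widehat\mu^m_{jk}$ |
|---|---|---|---|---|
| $\{j,k,6\}$ | $2\underline e$ | $\frac12+\sigma'w$ | $2\underline e$ | $\frac12$ |
| $\{j,k\}$ | $2\underline e(1+\sigma'\xi)$ | $2(A_{\theta\sigma})_{jk}-\phi(\frac12+\sigma'w)$ | $2\underline e$ | $2B_{jk}-\phi(\frac12)$ |

The twenty propensities lie in $[\underline e,3\underline e]$ and sum to at most one. The displayed means lie in $[-7/8,7/8]$. The induced payoff is exactly $A_{\theta\sigma}$.

The conditional law of an observation is affine in $(e^m,e^m\mu^m)_m$. We average these quantities over independent uniform signs $\sigma,\sigma'$. Only $e^m\mu^m_{jk}$ for $m=\{j,k\}$ can retain any dependence on $\theta$. We have

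$$
\phi(\tfrac12+\sigma'w)=\phi(\tfrac12)+\tfrac32\chi w^2+\sigma'\widetilde w,
\qquad \widetilde w=(1-\chi/4)w+\chi w^3\ge\tfrac34w.
$$

By (16), the average of $e^m\mu^m_{jk}$ therefore equals

$$
2\underline e\big\{\widehat\mu^m_{jk}+2\theta tN_{jk}-\tfrac32\chi w^2-\xi\widetilde w\big\}. \tag{17}
$$

**Contexts and policies.** Let $\nu\in(0,1]$. Divide $[0,\nu)$ into $I=\lfloor\log_2M\rfloor$ equal blocks, and divide each block into $Q$ equal cells. Give block $i$ a sign $\theta_i$, and give each cell signs $\sigma,\sigma'$. Under the prior, all signs are independent and uniform. Outside $[0,\nu)$, the true nuisances equal the fitted ones, so the payoff is $B$.

The class $\Pi$ contains the $2^I$ policies that equal $\bar p\pm\delta\mathbf v$ on each block and $\bar p$ elsewhere. The objects $(\Pi,B,\widehat\mu,\widehat e)$ depend neither on the signs nor on $Q$.

**Scales.** Let $c>0$ be a sufficiently small universal constant.

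- For (a) and (c), use Family I with $\nu=1$, $h=1/20$ and $\delta=c\min\{\varepsilon,z\}$.
- For (b), put $\bar z=\min\{z,1,\varepsilon/\kappa\}$. Use Family II with $\nu=\max\{\varepsilon,\bar z\}^2$, $h=c\varepsilon/\sqrt\nu$ and $\delta=c\bar z/\sqrt\nu$.

In both cases, the pilot error is at most $\varepsilon$, and we have $\delta\le c$ and $\sqrt\nu\,\delta\le cz$.

**Hiding the signs.** Let $\bar P_{\boldsymbol\theta}$ be the law of one observation averaged over the cell signs. We choose $\delta^\circ,w,\xi$ so that every instance is admissible and

$$
\mathrm{KL}(\bar P_{\boldsymbol\theta}^{\,n}\,\|\,\bar P_{\boldsymbol\theta'}^{\,n})\le\tfrac12
\quad\text{whenever }\boldsymbol\theta,\boldsymbol\theta'\text{ differ in one coordinate}. \tag{18}
$$

The number $z$ is a sum of three terms, or four in part (c). One of them is at least $z/4$, and we choose the case accordingly. Except in case 1, we take $\delta^\circ=\delta$, so that $\pi^\star\in\Pi$. Note that $|N_{jk}|\le2$.

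1. *Misspecification.* Take $\delta^\circ=w=\xi=0$. The approximation error is at most $C\nu\kappa\delta^2\le a$. The bias is zero by (2). Since $t=0$, expression (17) does not depend on $\theta$.

2. *Sampling.* Take $w=\xi=0$, so the bias is again zero. The averaged verdict means are bounded away from $\pm1$ and change by at most $8t$ when $\theta$ flips. The divergence in (18) is thus at most $Cn\underline e\nu t^2/I\le Cc^2\log M/I\le1/2$.

3. *Bias, in (a) and (b).* Take $w=1/8$ and $\xi=2\theta tN_{jk}/\widetilde w$. Then $|\xi|\le32t\le1/2$, and (17) does not depend on $\theta$. By (2), the bias is at most $C\sqrt\nu\,t\le b$.

4. *Product of errors, in (c).* Here $t\le4cr_\mu r_e/\underline e$. Take $w=\sqrt c\,r_\mu$ and $\xi=2\theta tN_{jk}/\widetilde w$. Again (17) does not depend on $\theta$. We have $|\xi|\le24\sqrt c\,r_e/\underline e$, so $|\xi|\le1/2$ and $|\Delta e^m|\le r_e$.

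5. *Curvature, in (c).* Here $t\le4c\chi r_\mu^2$. Take $\xi=0$, and define $w$ by $\frac32\chi w^2=2t(2+\theta N_{jk})$. Then $w\le5\sqrt c\,r_\mu$, and (17) does not depend on $\theta$.

In every case of part (c), $|\Delta\mu^m_{jk}|\le C(\delta+w)\le r_\mu$, because $\varepsilon\le r_\mu$. Hence all instances are admissible, and (18) holds.

**Reduction to testing.** Fix a learner and introduce an independent test context $X_0$. Compare the Bayesian experiment with one in which each of $X_0,\dots,X_n$ receives fresh signs $\sigma,\sigma'$. The two can be coupled to agree unless two contexts share a cell. This has probability at most $(n+1)^2/Q$. Gaps are bounded, so the difference between the Bayes risks tends to zero as $Q\to\infty$.

In the second experiment, the data have law $\bar P_{\boldsymbol\theta}^{\,n}$ given $\boldsymbol\theta$. The sign $\sigma$ at $X_0$ is independent of the data and of $\boldsymbol\theta$. We now apply Assouad's argument. For $x$ in block $i$, condition on the other block signs. By (18) and Pinsker's inequality, the two remaining laws have total variation distance at most $1/2$. Therefore

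$$
\Pr\big\{\theta_i(\widehat\pi_1(x)-\widehat\pi_2(x))\le0\big\}\ge\tfrac14.
$$

By Lemma 2, the worst-case risk of the learner is at least $\nu\psi(h\delta)/80$.

For Family I, this is of order $\psi(\min\{\varepsilon,z\})$, which proves (a) and (c). For Family II, it is of order

$$
\min\big\{\min(\varepsilon,\bar z)^2/\kappa,\ \varepsilon\bar z\big\}.
$$

If $\bar z=z$, this expression is at least $\min\{\psi(\varepsilon),\psi(z),\varepsilon z\}$. Otherwise, $\bar z=\min\{1,\varepsilon/\kappa\}\ge\varepsilon$, and the expression equals $\min\{\varepsilon^2/\kappa,\varepsilon\}\ge\psi(\varepsilon)/2$. This proves (b). ∎
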